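# The Cubic Price of Non-Monotonicity in Sample Based Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies task allocation when each task-agent pair survives a random sampling step with probability $p\le 1/2$ and only surviving pairs may be assigned. Sample greedy obtains a fraction $p$ of the full optimum for monotone submodular utilities, which is best possible, and $p-p^2$ for non-monotone ones. We ask how much of the extra loss is necessary. If utilities may be evaluated on all tasks, the optimal guarantee with polynomially many evaluations is exactly
$$\rho(p)=\frac{4p(1-p)}{(2-p)^2}=p-\frac{p^3}{(2-p)^2},$$
for every number of agents. If unsampled pairs may not even be evaluated, we give a decentralised algorithm with guarantee $p-O(p^3\log(1/p))$, whose loss is optimal up to the logarithmic factor. Non-monotonicity therefore has a price at every sampling probability, but the price is cubic rather than quadratic.

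## I. Introduction

A team of robots must divide its tasks so that the total utility is large. Submodular utilities model the diminishing value of extra work, and non-monotone ones also model the harm caused by overloading a robot. Exact optimisation is intractable, so algorithms with approximation guarantees are used. The consensus-based bundle algorithm [2] is a standard example, but its guarantee of $1/2$ does not cover non-monotone utilities.

Shin, Li and Segui-Gasco [1] addressed this with Decentralised Sample-based Task Allocation (DSTA). Every agent keeps each task with probability $p\le1/2$, and a greedy auction is run on the surviving pairs. Following the analysis of Feldman, Harshaw and Karbasi [3], they proved a guarantee of $p$ for monotone utilities and $p(1-p)$ for non-monotone utilities.

The factor $p$ is forced, as one agent with one task shows. The status of the factor $1-p$ is less clear. Exhaustive search on the sample attains $p$ for non-monotone utilities too, so any further loss is computational. Is it necessary, and how large must it be?

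Two lines of work come close to this question. The first uses sampling to simplify and accelerate greedy algorithms [3], [4], and its non-monotone guarantees carry the factor $1-p$. The second improves the guarantee without sampling. For one agent the optimal value is $1/2$ [5], [6]. Under a matroid constraint it has risen from $0.401$ [7] to $4/9$ [8] and $2\sqrt3-3$ [9]; see also [10]. Running these algorithms on the sample certifies at most $p/2\le p(1-p)$. To our knowledge, $p(1-p)$ is the best guarantee stated so far for teams, and no upper bound below $p$ has been stated for small $p$.

This paper gives three results.

1. No algorithm with subexponentially many evaluations beats $\rho(p)$, even with one agent.
2. The value $\rho(p)$ is attained for every team if utilities can be evaluated before the sample is drawn. At $p=1/2$ the guarantee rises from $1/4$ to $4/9$.
3. An algorithm that, like DSTA, never evaluates an unsampled pair attains $p-O(p^3\log(1/p))$.

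Several tools are borrowed. The first result uses the symmetry-gap method [6], [11]. Its instance combines two polynomials that Aggarwal and Du use to bound rounding maps [9, Theorem 3.4]. The second result rests on the two-chain inequality of Aggarwal and Lu [8, Lemma 4.1], whose parameter range is extended in [10, Appendix A]. Our contribution there is to show that its fractional solution can be realised exactly inside the sample. The third result is the main technical contribution. It borrows the use of two disjoint greedy sets from [12] and a final cost-benefit step from [13].

Section II fixes the model and Section III presents the algorithms. Section IV contains the proofs, Section V compares the guarantees, and Section VI concludes.

## II. Preliminaries

**Definition 1 (Task allocation).** There are tasks $\mathcal T=\{1,\dots,r\}$ and agents $\mathcal A$. Agent $a$ has a non-negative submodular utility $f_a$ with $f_a(\emptyset)=0$, accessed by evaluating it on sets. Let $\mathcal N=\mathcal T\times\mathcal A$ and $n=|\mathcal N|$. For $S\subseteq\mathcal N$, put
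$$f(S)=\sum_a f_a(\{j:(j,a)\in S\}).$$
A set is *feasible* if it contains at most one pair for each task. We write $O$ for a fixed optimal feasible set and $V=f(O)$.

The function $f$ is non-negative and submodular. Its marginal gain is $f(u\mid S)=f(S\cup\{u\})-f(S)$. Its multilinear extension $F(x)$ is the expected value of a set containing each pair $u$ independently with probability $x_u$. The function $F$ is linear in each coordinate, and its partial derivatives are non-increasing in every coordinate.

**Definition 2 (Sample based algorithms).** The sample $R\subseteq\mathcal N$ contains each pair independently with probability $p$. An algorithm is *sample-restricted* if it returns a feasible set $S\subseteq R$. It is *sample-only* if, in addition, it evaluates utilities only on subsets of $R$. It has guarantee $\alpha$ if $\mathbb E f(S)\ge\alpha V$ on every instance.

DSTA is sample-only. The larger class is the natural one when the sample is imposed from outside, for example when agents know their utilities in advance but learn late which tasks they can reach.

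We use the following standard fact [14], [11].

**Claim 1.** Let $g$ be submodular on a finite set $E$, and let $X\subseteq E$ be a random set, with arbitrary dependence between elements. Then
$$\mathbb E g(X)\ge\int_0^1 g(\{u:\Pr[u\in X]>\theta\})\,d\theta .$$
In particular:

- (a) If every $\Pr[u\in X]\le p$, then $\mathbb E g(X)\ge(1-p)g(\emptyset)+p\min g$.
- (b) If every $\Pr[u\in X]\ge q$ and $g\ge0$, then $\mathbb E g(X)\ge q\,g(E)$.

For $g\ge 0$, part (a) is the sampling lemma of [15] used in [1]. It gives
$$\mathbb E f(O\cup Y)\ge(1-p)V\quad\text{for every random }Y\text{ with }Y\setminus O\subseteq R. \tag{1}$$

## III. Algorithms

All ties are broken by fixed orders.

### A. A Sample-Restricted Algorithm

Let $t=p/(1-p)$, and define
$$\mathcal K=\Big\{z\in[0,1]^{\mathcal N}:\sum_a z_{j,a}\le1\ \text{ for all }j\Big\},\qquad \psi(z)_u=\frac{tz_u}{1+tz_u}.$$

For $z\in\mathcal K$, put $x=\psi(z)$ and number the pairs $1,\dots,n$ so that $z_i(1-z_i)$ is non-decreasing. Let $X^i$ and $Y^i$ agree with $x$ in the first $i$ coordinates. Their other coordinates are $0$ and $1$, respectively. Following [8], define
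$$G_i(z)=(1-x_i)\,\partial_iF(X^{i-1})+x_i\,\partial_iF(Y^{i-1}).$$

An unbiased estimate is $\hat G_i=f(i\mid A)$. Here $A$ contains each $k<i$ independently with probability $x_k$ and, independently with probability $x_i$, contains all $k>i$.

**Algorithm 1: Planned Sample Allocation**

1. Let $\omega=\max_u f(\{u\})$, and return $\emptyset$ if $\omega=0$. Set $I=\lceil nr^3/\varepsilon^2\rceil$, $\tau=1/(\omega\sqrt{nrI})$ and $z^1=0$.
2. For $l=1,\dots,I$, let $z^{l+1}$ be the Euclidean projection of $z^l+\tau\hat G(z^l)$ onto $\mathcal K$.
3. Choose $z$ uniformly from $z^1,\dots,z^I$, and put $x=\psi(z)$.
4. For each task $j$ independently, list the agents in non-increasing order of $z_{j,a}$. Write $x_k$ for the coordinate of the $k$th agent at this task, and offer the task down the list. If it is still free and the $k$th agent has sampled it, that agent accepts with probability
$$\theta_k=\frac{x_k}{p\,(1-\sum_{i<k}x_i)}.$$

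**Remark 1.** Steps 1–3 do not use the sample. Step 4 needs no evaluations and only one max-consensus per task. Its acceptance probabilities are calibrated in the manner of Alaei [17].

### B. A Sample-Only Algorithm

The second algorithm has three subroutines.

**Greedy.** Start with $S=\emptyset$. For $j=1,\dots,r$, add the sampled pair of task $j$ with the largest marginal gain, if that gain is positive.

**Screen$(J)$**, for $J\subseteq\mathcal T$. Start with $U=S_1=S_2=\emptyset$. For $j=1,\dots,r$:

- Maximise the *bid* $f(u\mid S_c)$ over sampled pairs $u$ of task $j$ and $c\in\{1,2\}$.
- If the best bid is positive, add its pair $u$ to $U$. If moreover $j\in J$, also add $u$ to the corresponding $S_c$.

Return $U$.

**Prune$(W)$.** For $u\in W$, set $b(u)=\max\{0,-f(u\mid W\setminus\{u\})\}$. Start with $X=\emptyset$. While some $u\in W\setminus X$ has positive marginal gain, add such a pair minimising $b(u)/f(u\mid X)$. Return $X$.

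**Algorithm 2: Screened Sample Greedy**

1. Put each task in $J$ independently with probability $1/2$.
2. Let $W=\mathrm{Screen}(J)\cap\mathrm{Screen}(\mathcal T\setminus J)$.
3. Return the better of the outputs of Greedy and $\mathrm{Prune}(W)$.

**Remark 2.** The loss $p^2$ of DSTA is real. Take one agent, $k$ ordinary tasks and a special task $d$. Let the utility be $|X|$ if $d\notin X$, and $2$ otherwise. If $d$ is sampled, DSTA takes it and stops, so its ratio tends to $p(1-p)$ as $k\to\infty$. In Screen, a pair whose gain is destroyed in one reference set can still bid through the other.

**Remark 3.** The coins of a task outside $J$ influence no other decision of $\mathrm{Screen}(J)$. Intersecting the two runs lets the analysis use this independence for every task. Greedy and each Screen need one max-consensus per task. Each agent can run Prune on its own part of $W$, and step 3 compares two sums.

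## IV. Analysis

### A. Main Result

**Theorem 1.** Let $0<p\le1/2$ and $\varepsilon>0$. For any number of agents, the following hold.

1. For fixed $p$ and $\varepsilon$, every sample-restricted algorithm with guarantee $\rho(p)+\varepsilon$ needs $2^{\Omega(r)}$ evaluations.
2. Algorithm 1 is sample-restricted, runs in time polynomial in $n$ and $1/\varepsilon$, and has guarantee $\rho(p)-\varepsilon$.
3. Algorithm 2 is sample-only, uses $O(pnr)$ evaluations in expectation, and has guarantee $p(1-p)$. For $p\le1/20$ it also has guarantee $p-70p^3\ln(1/p)$.

The complexity claims are immediate. Algorithm 1 uses $O(nI)$ evaluations, and its projections are separate for each task. In Algorithm 2, Greedy and Screen use $O(|R|)$ evaluations, while Prune uses $O(|W|^2)=O(r|R|)$. The next three subsections prove the guarantees.

### B. The Limit of Sample Based Algorithms

One agent suffices, since further agents can be given zero utility. Take $3k$ tasks, forming a known set $L$ of size $k$ and a set $H$ of size $2k$. Split $H$ uniformly at random into hidden halves $H_1$ and $H_2$. For a task set $S$, write
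$$x=\frac{|S\cap L|}{k},\quad y_i=\frac{|S\cap H_i|}{k},\quad s=\frac{y_1+y_2}{2},\quad d=\frac{y_1-y_2}{2}.$$
For $\Lambda\ge0$ and $0<\delta<1/2$, define
$$\kappa=s^2-\max\{0,|d|-\delta\}^2,\qquad f(S)=\Lambda x(1-\kappa)+2s-2\kappa .$$

**Lemma 1.** The function $f$ is normalised, non-negative and submodular. Moreover, $V\ge\Lambda+1-(\Lambda+2)\delta$.

*Proof.* Since $|d|\le s$, we have $0\le\kappa\le s^2\le s\le1$. Hence $0\le f\le\Lambda+2$, and clearly $f(\emptyset)=0$.

Let $\sigma(d)=\operatorname{sgn}(d)\max\{0,|d|-\delta\}$. The partial derivatives of $\kappa$ in $y_1$ and $y_2$ are $s-\sigma(d)$ and $s+\sigma(d)$, both non-negative. Raising either $y_i$ by $\eta$ raises $s$ by $\eta/2$ and changes $\sigma(d)$ by at most $\eta/2$. Both derivatives are therefore non-decreasing in $y_1$ and $y_2$.

The partial derivatives of the formula for $f$ are $\Lambda(1-\kappa)$ and $1-(\Lambda x+2)\partial_i\kappa$. They are non-increasing in all three variables, so $f$ is submodular.

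Finally, $S=L\cup H_1$ has $x=1$, $s=1/2$ and $\kappa=\delta-\delta^2$. ∎

*Proof of Theorem 1(1).* Call $S$ balanced if $|d|\le\delta$. On balanced sets, $f$ equals
$$f_0(S)=\Lambda x(1-s^2)+2s(1-s),$$
which does not depend on the hidden halves. By Hoeffding's inequality for sampling without replacement [18], a fixed set is unbalanced with probability at most $2e^{-2\delta^2k}$.

Consider an algorithm making at most $e^{\delta^2k}$ evaluations. Fix $R$ and its random bits, and run it on $f_0$. With probability at least $1-4e^{-\delta^2k}$, all its queries and its output are balanced. In that event it behaves identically on $f$.

Maximising over $s$ gives $f_0(S)\le\gamma(\Lambda x)$, where
$$\gamma(u)=u+\frac1{u+2}.$$
The function $\gamma$ is increasing and 1-Lipschitz on $[0,\infty)$. The output satisfies $x\le|R\cap L|/k$, and this bound has mean $p$ and standard deviation at most $1/(2\sqrt k)$. Hence, for some choice of the hidden halves, the expected output value is at most $\gamma(\Lambda p)+o(1)$ as $k\to\infty$.

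Choose $\Lambda=(2-3p)/p^2$, and put $u=\Lambda p$. Then
$$u+1=\frac{2(1-p)}p,\qquad u+2=\frac{2-p}p,\qquad u+p=\frac{(1-p)(2-p)}p.$$
Therefore
$$\frac{\gamma(\Lambda p)}{\Lambda+1}=\frac{p\,(u+1)^2}{(u+2)(u+p)}=\rho(p).$$
Taking $\delta$ small and then $k$ large completes the proof. ∎

### C. Performance of Algorithm 1

Lemma 2 is the two-chain inequality of [8], [10]. Its proof is included for completeness.

**Lemma 2.** For every $t>0$ and $z\in\mathcal K$,
$$(1+t/2)^2F(\psi(z))\ge t\,\big(V+\langle G(z),z-\mathbf 1_O\rangle\big).$$

*Proof.* Let $Z^i$ agree with $x=\psi(z)$ in the first $i$ coordinates and with $e=\mathbf 1_O$ elsewhere. Put $\alpha_i=\partial_iF(X^{i-1})$ and $\beta_i=\partial_iF(Y^{i-1})$. Since $X^{i-1}\le Z^{i-1}\le Y^{i-1}$, we have $\beta_i\le\partial_iF(Z^{i-1})\le\alpha_i$. Thus
$$
\begin{aligned}
F(X^i)-F(X^{i-1})&=x_i\alpha_i,\\
F(Y^i)-F(Y^{i-1})&=-(1-x_i)\beta_i,\\
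F(Z^i)-F(Z^{i-1})&\ge-e_i(1-x_i)\alpha_i+(1-e_i)x_i\beta_i .
\end{aligned}
$$

Let $B_i=t^2z_i(1-z_i)$ and $B_0=0$. The definition of $\psi$ gives $x_i=tz_i(1-x_i)$ and $B_i(1-x_i)=t(1-z_i)x_i$. Adding the three lines with weights $1$, $B_i$ and $t$ therefore gives $t(z_i-e_i)G_i(z)$ on the right.

Now sum over $i$. The first and third lines telescope to $F(x)$ and $t(F(x)-V)$. The second contributes
$$B_nF(x)-\sum_{i=1}^n(B_i-B_{i-1})F(Y^{i-1})\le\frac{t^2}{4}F(x),$$
because $B_i$ is non-decreasing and $F\ge0$. ∎

**Lemma 3.** For $p\le1/2$, step 4 of Algorithm 1 is well defined. Given $z$, its expected value is exactly $F(\psi(z))$.

*Proof.* Fix a task, and let its coordinates be $z_1\ge z_2\ge\cdots$. We have $t\le1$, $\sum_i x_i<1$ and $1/p=1+1/t$. Also $x_i\le tz_i/(1+tz_k)$ for $i\le k$. Hence
$$\frac{x_k}{p}+\sum_{i<k}x_i=\frac{z_k}{1+tz_k}+\sum_{i\le k}x_i\le\frac{z_k+t}{1+tz_k}\le1 .$$
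The last inequality is $(1-t)(1-z_k)\ge0$. It follows that $\theta_k\le1$.

By induction, the task is free at position $k$ with probability $1-\sum_{i<k}x_i$, independently of the $k$th agent's coin. That agent therefore receives it with probability $x_k$.

Different tasks are treated independently, so each agent's bundle has the product distribution with marginals given by $x$. Summing the expected utilities gives $F(x)$. ∎

*Proof of Theorem 1(2).* Every value of every $f_a$ lies in $[0,r\omega]$, so $\|\hat G\|^2\le nr^2\omega^2$. Also $\|\mathbf 1_O\|^2\le r$. The standard bound for projected gradient ascent [16] gives
$$\sum_{l=1}^I\langle\hat G(z^l),\mathbf 1_O-z^l\rangle\le\frac{r}{2\tau}+\frac{\tau Inr^2\omega^2}{2}=\omega\sqrt{nr^3I}\le\varepsilon IV,$$
where we used $\omega\le V$.

The estimates are conditionally unbiased, so $\mathbb E\langle G(z),z-\mathbf 1_O\rangle\ge-\varepsilon V$ for the chosen iterate. Since $t/(1+t/2)^2=\rho(p)$, Lemmas 2 and 3 give expected value at least $(1-\varepsilon)\rho(p)V$. ∎

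### D. Performance of Algorithm 2

For the analysis, add an agent with zero utility, sample its pairs like the others, and give it every task that $O$ leaves unassigned. Algorithm 2 never selects these pairs. We may therefore write $O=\{o_1,\dots,o_r\}$, where $o_j$ belongs to task $j$.

Pairs outside $O$ are called *decoys*. Put $O_R=O\cap R$ and $D=R\setminus O$.

Define additive weights by $w(o_j)=f(o_j\mid\{o_1,\dots,o_{j-1}\})$, and by $w(u)=0$ for decoys. Optimality and submodularity give $w(o_j)\ge f(o_j\mid O\setminus\{o_j\})\ge0$. Moreover,
$$w(O)=V,\qquad \mathbb E\,w(O_R)=pV,\qquad w(X)\le f(X)\ \text{ for }X\subseteq O.$$

The central quantity is the *excess* of the sample,
$$\xi=\max\{f(Q)-w(Q):Q\subseteq R\text{ feasible}\}\ \ge 0 .$$

Lemma 4 is a sampling bound that tolerates adaptive choices. Lemma 5 shows that either Greedy already achieves $pV$ or the excess is small. When the excess is small, Lemmas 6 and 7 show that $W$ contains almost all of $O_R$ and that these pairs have small costs $b$. Lemma 8 then recovers their value.

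**Lemma 4.** Let $Y$ be a random set with $Y\setminus O\subseteq D$ and $\Pr[o\in Y\mid D]\ge q$ for every $o\in O$. Then $\mathbb E f(Y)\ge q(1-p)V$.

*Proof.* Fix $D$, and define $g(X)=\min_{Z\subseteq D}f(X\cup Z)$ for $X\subseteq O$. If $Z$ and $Z'$ attain the minima for $X$ and $X'$, then
$$g(X)+g(X')\ge f(X\cup X'\cup Z\cup Z')+f\big((X\cap X')\cup(Z\cap Z')\big)\ge g(X\cup X')+g(X\cap X').$$
So $g$ is non-negative and submodular. Since $f(Y)\ge g(Y\cap O)$, Claim 1(b) gives $\mathbb E[f(Y)\mid D]\ge q\,g(O)$. Finally, (1) gives $\mathbb E g(O)\ge(1-p)V$. ∎

**Lemma 5.** The output $S$ of Greedy satisfies $\mathbb E f(S)\ge p(1-p)V$. If $p\le1/20$ and $\mathbb E f(S)\le pV$, then $\mathbb E\xi\le4p^2V$.

*Proof.* Just before task $j$ is processed, let $\mu_j$ be the positive part of the marginal gain of $o_j$. Let $\pi_j$ be the maximum of zero and the gains of the sampled decoys of that task. Both are independent of the coin of $o_j$. Put $\Pi=\mathbb E\sum_j\pi_j$.

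Greedy gains $\pi_j$ if $o_j\notin R$, and at least $\mu_j$ otherwise. Building $O\cup S$ task by task shows that $f(O\cup S)\le\sum_j(\pi_j+\mu_j)$. By (1), $\mathbb E\sum_j\mu_j\ge(1-p)V-\Pi$. Consequently,
$$\mathbb E f(S)\ge(1-p)\Pi+p\,\mathbb E\sum_j\mu_j\ge p(1-p)V+(1-2p)\Pi. \tag{2}$$
This proves the first claim. Under the further hypotheses it also gives $\Pi\le p^2V/(1-2p)$.

Let $Q$ be the maximiser defining $\xi$, with ties broken by a fixed order on feasible sets. We bound $\mathbb E f(S\cup O_R\cup Q)$ from both sides.

*Upper bound.* Any sampled pair of task $j$ outside $S$ has marginal gain at most $\pi_j$ with respect to $S$. The set $Q$ has at most one decoy per task, and $Q\cap O\subseteq O_R$. Hence
$$\mathbb E f(S\cup O_R\cup Q)\le\mathbb E f(S)+\mathbb E\sum_j\pi_j\big(1+\mathbf 1[o_j\in R]\big)\le pV+(1+p)\Pi. \tag{3}$$

*Lower bound.* Deleting a pair $u\notin Q$ from $R$ does not change $Q$. Thus, for $u\notin Q_0$,
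$$\Pr[u\in R,\ Q=Q_0]\le\frac p{1-p}\Pr[u\notin R,\ Q=Q_0].$$
So, conditionally on $Q$, each pair outside $Q$ is sampled with probability at most $p$. For decoys the same holds conditionally on $(Q,O_R)$, since deleting a decoy does not change $O_R$. Applying Claim 1(a) under this conditioning gives
$$\mathbb E f(S\cup O_R\cup Q)\ge(1-p)\,\mathbb E f(O_R\cup Q). \tag{4}$$

The function $h=f-w$ is submodular, vanishes at $O$, and is non-negative on subsets of $O$. For every $X\subseteq O$, therefore,
$$h(Q\cup X)\ge h(Q\cup O)+h\big((Q\cup X)\cap O\big)-h(O)\ge f(Q\cup O)-V .$$
Condition on $Q$, and apply Claim 1(a) to $X\mapsto h(Q\cup X)$ on $O\setminus Q$. Together with (1), this yields
$$\mathbb E h(O_R\cup Q)\ge(1-p)\mathbb E\xi+p\big(\mathbb E f(Q\cup O)-V\big)\ge(1-p)\mathbb E\xi-p^2V .$$
Since $w(O_R\cup Q)=w(O_R)$, we obtain $\mathbb E f(O_R\cup Q)\ge(1-p)(pV+\mathbb E\xi)$.

Combining this with (3) and (4) gives
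$$(1-p)^2\,\mathbb E\xi\le p^2V\Big(2+\frac{1+p}{1-2p}\Big).$$
For $p\le1/20$, this implies $\mathbb E\xi\le4p^2V$. ∎

In Lemmas 6 and 7, assume $p\le1/20$ and $\mathbb E\xi\le4p^2V$. Let $U$, $S_1$ and $S_2$ be the final sets of $\mathrm{Screen}(J)$.

**Lemma 6.** $\mathbb E\,w(O_R\setminus U)\le41p^3V$.

*Proof.* Let $M$ consist of the pairs $o_j$ that would not enter $U$ at step $j$ even if they were sampled. Let $\pi_j$ now be the maximum of zero and the decoy bids at that step.

Both $\pi_j$ and the event $o_j\in M$ are determined by the earlier steps and the decoy coins of task $j$. They are independent of the coin of $o_j$ and of the event $j\in J$. Since $O_R\setminus U=O_R\cap M$,
$$\mathbb E\,w(O_R\setminus U)=p\,\mathbb E\,w(M)\le p\,\mathbb E f(M).$$

If $o_j\in M$, then $f(o_j\mid S_c)\le\pi_j$ for both values of $c$. The sets $S_1$ and $S_2$ are disjoint, so submodularity gives
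$$
\begin{aligned}
f(M)+f(M\cup S_1\cup S_2)&\le f(M\cup S_1)+f(M\cup S_2)\\
&\le f(S_1)+f(S_2)+2\sum_{o_j\in M}\pi_j .
\end{aligned}\tag{5}
$$
We estimate the terms of (5) in turn.

First, each $S_c$ is a feasible subset of $R$, so $f(S_c)\le w(S_c)+\xi$. The two sets use only tasks in $J$. Hence $\mathbb E[f(S_1)+f(S_2)]\le pV/2+2\,\mathbb E\xi$.

Second, suppose $o_j\in M$, $j\in J$ and $\pi_j>0$. Then a decoy enters one of the two sets with bid $\pi_j$. By submodularity, the decoy bids accepted into $S_c$ sum to at most $f(S_c\setminus O)\le\xi$. Independence of the event $j\in J$ now gives
$$\mathbb E\sum_{o_j\in M}\pi_j=2\,\mathbb E\sum_{o_j\in M,\ j\in J}\pi_j\le4\,\mathbb E\xi .$$

Third, $M\cup S_1\cup S_2$ contains $o_j$ whenever $o_j\in R$ and $j\in J$. By Lemma 4 with $q=p/2$, its expected value is at least $p(1-p)V/2$.

Substituting into (5) gives $\mathbb E f(M)\le p^2V/2+10\,\mathbb E\xi\le41p^2V$. ∎

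**Lemma 7.** Let $U^{-j}$ be $U$ without its pair of task $j$, if it has one. Put $b_j=\max\{0,-f(o_j\mid U^{-j})\}$. Then
$$\mathbb E\sum_{j\notin J,\ o_j\in R}b_j\le10p^3V .$$

*Proof.* Given $J$ with $j\notin J$, step $j$ changes neither $S_1$ nor $S_2$. So $b_j$ is independent of the coin of $o_j$. Writing $B=\mathbb E\sum_{j\notin J}b_j$, the quantity to be bounded is $pB$.

We bound $B$ through the unsampled pairs. Let
$$Z=\{o_j: o_j\notin R,\ j\notin J,\ b_j>0\}.$$
Then $\mathbb E\sum_{o_j\in Z}b_j=(1-p)B$. Since $U^{-j}\subseteq U\cup O_R$, submodularity gives
$$f(U\cup O_R\cup Z)\le f(U\cup O_R)-\sum_{o_j\in Z}b_j .$$
Both $U$ and $O_R\setminus U$ are feasible subsets of $R$. Therefore
$$f(U\cup O_R)\le f(U)+f(O_R\setminus U)\le w(O_R)+2\xi .$$
Lemma 4 applies to $U\cup O_R\cup Z$ with $q=p$, and gives
$$p(1-p)V\le pV+2\,\mathbb E\xi-(1-p)B .$$
Thus $B\le9p^2V/(1-p)\le10p^2V$. ∎

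The last lemma is a form of the known bound for cost-benefit greedy [13].

**Lemma 8.** For every $C\subseteq W$ and $0<\eta\le1$, the output $X$ of $\mathrm{Prune}(W)$ satisfies
$$f(X)\ge(1-\eta)f(C)-b(C)\ln(1/\eta),\qquad\text{where } b(C)=\sum_{u\in C}b(u).$$

*Proof.* The function $g=f+b$ is monotone and submodular on $W$. Put $\beta=b(C)$. For the current set $X$, let
$$\Delta=g(C)-g(X)\le\sum_{u\in C\setminus X}g(u\mid X).$$

If $\Delta>\beta$, some $u\in C\setminus X$ has $g(u\mid X)>0$ and $b(u)/g(u\mid X)\le\beta/\Delta<1$. This pair has positive gain under $f$, so Prune continues. The pair $u^*$ that it chooses satisfies
$$f(u^*\mid X)\ge(1-\beta/\Delta)\,g(u^*\mid X).$$

The gap $\Delta$ starts at $g(C)$ and falls by $g(u^*\mid X)$ at each step. It ends at or below $\beta$, and every step increases $f$. Since $1-\beta/s$ is non-decreasing in $s$, the final set satisfies
$$f(X)\ge\int_\beta^{g(C)}\Big(1-\frac\beta s\Big)ds=f(C)-\beta\ln\frac{g(C)}\beta .$$
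The last term is read as zero when $\beta=0$. Now apply $\ln y\le\ln(1/\eta)+\eta y-1$ with $y=(f(C)+\beta)/\beta$. ∎

*Proof of Theorem 1(3).* Lemma 5 gives the guarantee $p(1-p)$. Let $p\le1/20$. If Greedy has expected value above $pV$, we are done. Otherwise $\mathbb E\xi\le4p^2V$, and Lemmas 6 and 7 apply to both runs of Screen, because $J$ and $\mathcal T\setminus J$ have the same distribution.

The set $W$ is a feasible subset of $R$. Take $C=W\cap O$. Lemma 6 gives
$$\mathbb E f(C)\ge\mathbb E\,w(C)\ge(p-82p^3)V .$$

If $o_j\in C$ and $j\notin J$, then $W\setminus\{o_j\}\subseteq U^{-j}$, so $b(o_j)\le b_j$. For $j\in J$, the same argument applies to the other run. Lemma 7 therefore gives $\mathbb E\,b(C)\le20p^3V$.

By Lemma 8 with $\eta=p^2$,
$$\mathbb E f(X)\ge\big(p-83p^3-40p^3\ln(1/p)\big)V\ge\big(p-70p^3\ln(1/p)\big)V .$$
The last step uses $\ln(1/p)\ge\ln20$. ∎

**Corollary 1.** For $p\le1/20$, the best guarantee of a polynomial-time sample-only algorithm lies between $p-70p^3\ln(1/p)$ and $p-p^3/4$.

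*Proof.* Combine parts 1 and 3 of Theorem 1, using $p-\rho(p)=p^3/(2-p)^2\ge p^3/4$. ∎

**Corollary 2.** For one agent, the optimal sample-restricted guarantee is $\rho(p)$ for $p\le2/3$ and $1/2$ for $p\ge2/3$, up to an arbitrarily small $\varepsilon$.

*Proof.* With one agent, step 4 of Algorithm 1 needs only $\psi(z)_u\le p$, which holds for every $t$. The hard instance needs only $\Lambda\ge0$, that is, $p\le2/3$. For larger $p$, thin the sample to rate $2/3$, where $\rho(2/3)=1/2$. The instance with $\Lambda=0$ gives the matching bound. ∎

## V. Numerical Comparison

The table evaluates the proved worst-case guarantees. It does not report simulations.

| Sampling probability $p$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| DSTA, $p(1-p)$ | 0.0900 | 0.1600 | 0.2100 | 0.2400 | 0.2500 |
| Optimal sample-restricted, $\rho(p)$ | 0.0997 | 0.1975 | 0.2907 | 0.3750 | 0.4444 |
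| Unlimited computation, $p$ | 0.1000 | 0.2000 | 0.3000 | 0.4000 | 0.5000 |

The middle row is attained by evaluating unsampled pairs, so it does not preserve the saving in evaluations that motivates DSTA. Algorithm 2 does preserve it. Its constant has not been optimised, however, and its bound exceeds $p(1-p)$ only for small $p$, for example $p\le1/500$. Its role is to establish the order of the loss.

## VI. Conclusions and Future Work

This paper determined what non-monotonicity costs in sample based task allocation. When only the assignments are confined to the sample, the loss is exactly $p^3/(2-p)^2$ for every $p\le1/2$ and every team size. When the evaluations are also confined to the sample, the loss remains cubic up to a logarithmic factor. In particular, a polynomial number of evaluations never achieves the guarantee $p$, although exhaustive search on the same sample does.

Two questions remain open. The first is whether a sample-only algorithm can attain $\rho(p)$, or at least remove the logarithm, which enters only through Lemma 8. The second is whether the cubic bound extends to general matroids, where a decision on one element can affect the feasibility of many others.

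## References

[1] H.-S. Shin, T. Li and P. Segui-Gasco, "Sample greedy based task allocation for multiple robot systems," arXiv:1901.03258, 2019.

[2] H.-L. Choi, L. Brunet and J. P. How, "Consensus-based decentralized auctions for robust task allocation," *IEEE Trans. Robotics*, 2009.

[3] M. Feldman, C. Harshaw and A. Karbasi, "Greed is good: Near-optimal submodular maximization via greedy optimization," *COLT*, 2017.

[4] C. Harshaw, E. Kazemi, M. Feldman and A. Karbasi, "The power of subsampling in submodular maximization," arXiv:2104.02772, 2021.

[5] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," *SIAM J. Comput.*, 2015.

[6] U. Feige, V. Mirrokni and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.

[7] N. Buchbinder and M. Feldman, "Constrained submodular maximization via new bounds for DR-submodular functions," *STOC*, 2024.

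[8] V. Aggarwal and Y. Lu, "Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization," arXiv:2610.00545, 2026.

[9] V. Aggarwal and D. Du, "A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization," arXiv:2610.21072, 2026.

[10] "The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints," arXiv:2612.50790.

[11] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

[12] K. Han, Z. Cao, S. Cui and B. Wu, "Deterministic approximation for submodular maximization over a matroid in nearly linear time," *NeurIPS*, 2020.

[13] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang and X. Xiao, "Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization," *PVLDB*, 2021.

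[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[15] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, "Submodular maximization with cardinality constraints," *SODA*, 2014.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[17] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
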